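# Rescaled EP: The Dynamic Range Needed for Feedforward Transfer in Wide Random Phasor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a feedforward network is deployed on symmetrically coupled oscillators, each layer is disturbed by feedback from the next. Giving successive layers decreasing gains suppresses this feedback without changing the feedforward pass. We determine the range of gains required in phasor networks with independent Gaussian weights, no biases, large depth $L$, width $d\ge L^{20}$, and a fixed input whose phases are far from collinear. With high probability, the least range that keeps every layer close to its feedforward state is

$$\exp\Big(\tfrac14L^2\log\lambda+O(L^2)\Big),\qquad \lambda=\min(L\log L,\ \log d).$$

The lower bound holds even if the gains depend on the weights and only one equilibrium has to be close. The upper bound holds for all equilibria. We also show that failure reaches the output. If fixed gain ratios are all below $C^{-L}$ for a large constant $C$, but one exceeds its threshold by a factor $C^L$, then every equilibrium's output is asymptotically uncorrelated with the feedforward output.

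## 1 Introduction

One proposed use of analog hardware is to deploy a digitally trained network and then repair it in place with equilibrium propagation (EP) [2]. The digital network is feedforward, whereas EP needs symmetric couplings. The proposal therefore depends on the equilibrium of the symmetric network resembling the feedforward pass.

Tammali and Olin-Ammentorp study this transfer for phase oscillators in their work on lock-in EP [1, Supplementary Proof B]. Their state bound depends on the smallest drive in each layer, and its hypothesis fails on their networks. They suggest a refinement that treats weakly driven oscillators separately, and leave it open. They also measure a sharp loss of accuracy with depth that their contraction estimate does not predict.

The standard remedy for feedback is to weaken it geometrically from layer to layer, as Xie and Seung did for contrastive Hebbian learning [3]. Scellier and Mishra prove approximation of ReLU networks by resistive networks under this scaling, at fixed depth, and point out its cost in conductance range [4]. Liu and Chen study weak feedback in EP experimentally [5]. The remedy suits phasor networks because their feedforward pass ignores the gain of each layer [1]. We know of no earlier lower bound on what it must cost for these networks.

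In this work we prove such a bound for wide Gaussian phasor networks and show that it is sharp. The number of bits spanned by the gains grows faster than $L^2$, and the best geometric schedule uses asymptotically twice as many bits as necessary. The upper bound supplies, for this ensemble, a refinement of the kind suggested in [1]. It remains finite as $d\to\infty$, when the smallest drive tends to zero and the bound of [1] ceases to apply at any fixed gains.

Our argument draws on mean-field signal propagation [6, 7] and on Gaussian conditioning as used by Bolthausen [9]. Weakly driven planar spins are also known to be unusually sensitive. Replica calculations predict that no finite random field removes the zero-temperature glassy instability of the XY spin glass [8]. We therefore make no assumption that the equilibrium is unique. The main new tool is a count of all equilibria in terms of their weakly driven oscillators.

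## 2 Derivation

This section defines the model and explains the mechanism. Complete proofs are given in the Supplementary Proofs.

### 2.1 Rescaled Phasor Networks

Let $\mathbb T^d$ be the set of vectors in $\mathbb C^d$ with entries of modulus one, and let $\mathrm u(g)=g/|g|$. Operations on vectors are entrywise. We write

$$\operatorname{av}v=\frac1d\sum_jv_j,\qquad \langle v,v'\rangle=\operatorname{av}(\bar vv'),\qquad \|v\|^2=\operatorname{av}|v|^2 .$$

A *Gaussian matrix* is a real $d\times d$ matrix with independent $N(0,1/d)$ entries.

**Standing assumptions.** The weights $W_1,\dots,W_L$ are independent Gaussian matrices. The depth $L$ exceeds an absolute constant, and $d\ge L^{20}$. The input $x\in\mathbb T^d$ is fixed and satisfies $|\operatorname{av}x^2|\le\frac12$. We put $\lambda=\min(L\log L,\log d)$, so $\lambda\ge20\log L$.

The feedforward pass is

$$f_0=x,\qquad g_k=W_kf_{k-1},\qquad f_k=\mathrm u(g_k).$$

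It is unchanged when $W_k$ is multiplied by a *gain* $\gamma_k>0$. The *dynamic range* is $\max_k\gamma_k/\min_k\gamma_k$. The *ratios* are $r_k=\gamma_{k+1}/\gamma_k$ for $k<L$, and $r_L=0$.

The symmetric network has energy $-\sum_k\gamma_k\operatorname{Re}\langle W_kz_{k-1},z_k\rangle$, with $z_0=x$. An *equilibrium* is a state $z_1,\dots,z_L\in\mathbb T^d$ aligned with its drives:

$$D_k=|D_k|\,z_k,\qquad D_k:=W_kz_{k-1}+r_kW_{k+1}^\top z_{k+1}. \tag{1}$$

Every local minimum of the energy is an equilibrium, as is every fixed point of the free settling update of [1]. We measure deviation with and without a common phase rotation:

$$e_k=\|z_k-f_k\|,\qquad p_k=\min_{|\omega|=1}\|z_k-\omega f_k\| .$$

### 2.2 Weak Drives

The following heuristic predicts the answer. An independent perturbation of size $p$ turns an oscillator with drive $g$ through an angle of about $\min(1,p/|g|)$. A fraction of order $s^2$ of the drives have modulus near $s$. Hence each dyadic scale between $\max(p,d^{-1/2})$ and $1$ contributes about $p^2$ to the next squared deviation.

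At the relevant sizes of $p$ there are about $\lambda$ such scales. Feedback injects a deviation $r_k$ at layer $k$, which then passes through $L-k$ layers. This suggests the threshold

$$r_k=\lambda^{-(L-k)/2}\,e^{O(L)}. \tag{2}$$

### 2.3 Counting Equilibria

At an equilibrium the perturbation is not independent of the next weight matrix. This matters, because a perturbation of size $p$ concentrated on weak drives can produce a deviation of order $\sqrt p$.

We show that, under weak feedback, layer $\ell$ is nearly determined by the phases of the weakly driven oscillators up to that layer and by an approximation of the incoming feedback. This leaves a short list of candidates, which depends on $W_{\ell+1}$ only through a part of bounded rank. The rest of $W_{\ell+1}$ acts as fresh noise on each candidate, and a union bound covers all equilibria.

## 3 Results

All statements use the standing assumptions. The constants $\epsilon_0,C_1,C_2,C_3>0$ are absolute.

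### 3.1 The Required Dynamic Range

**Theorem 1 (Lower bound).** *With probability $1-O(1/L)$, the following holds simultaneously for all gains and all $N\le L$. If some equilibrium has $p_1,\dots,p_N\le\epsilon_0$, then*

$$r_k\le C_1^L\,\lambda^{-(N-k)/2}\qquad\text{for all }k<N.$$

**Theorem 2 (Upper bound).** *Fix gains with $r_k\le C_2^{-L}\lambda^{-(L-k)/2}$ for all $k<L$. With probability $1-O(1/L)$, every equilibrium has $e_k\le2^{-L}$ for all $k$.*

**Corollary 3.** *Let $R_\exists$ be the infimum of the dynamic ranges at which some equilibrium has $\max_kp_k\le\epsilon_0$. Let $R_\forall$ be the infimum of those at which every equilibrium has $\max_ke_k\le2^{-L}$. With probability $1-O(1/L)$, both satisfy*

$$\boxed{\ \log R=\tfrac14L^2\log\lambda+O(L^2).\ }$$

*If only geometric gains $\gamma_k=r^k$ are allowed, the same holds with $\frac12$ in place of $\frac14$.*

*Proof.* Equilibria exist, so $R_\exists\le R_\forall$. The logarithm of the range is at least $\sum_{k<L}\log(1/r_k)$, with equality for decreasing gains. Sum the bounds of Theorems 1 and 2, taking $N=L$. For geometric gains the binding condition is the one at $k=1$. ∎

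In the wide regime $\log d\ge L\log L$, a range $R$ therefore supports depth $(1+o(1))\sqrt{8\log R/\log\log R}$. A constant ratio $r\to0$ supports depth $(2+o(1))\log(1/r)/\log\log(1/r)$.

### 3.2 Loss of the Output

**Theorem 4 (Output decorrelation).** *Fix gains with $r_k\le C_3^{-L}$ for all $k$, and $r_k\ge C_3^L\lambda^{-(L-k)/2}$ for at least one $k$. With probability $1-O(1/L)$, every equilibrium satisfies $|\langle f_L,z_L\rangle|\le\delta_L$, where $\delta_L\to0$ depends only on $L$.*

In this regime $e_L\to\sqrt2$. The readout certificate of [1] needs a classification margin above $2e_L$. Margins are at most $2$, so that route to transfer also fails.

## 4 Discussion

Under the scaling of [3, 4], the number of bits of range grows linearly with depth at a fixed ratio. For Gaussian phasor networks no fixed ratio works at all depths, and varying the ratios saves only half of the bits. Three limitations remain.

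First, the weights are Gaussian and the constants are not optimized. The results give no numerical guarantee for the shallow trained networks of [1]. Training could lower the cost by removing weak drives.

Second, Theorem 1 concerns agreement at all layers up to $N$. We prove failure of the output alone only under the weak-feedback hypothesis of Theorem 4.

Third, we allow one gain per layer and keep the energy of [1]. Separate gains for each oscillator are not covered. Neither are other energies, such as that of predictive coding [10], which is minimized by the feedforward pass.

## 5 Conclusion

Layerwise rescaling makes every equilibrium of a wide Gaussian phasor network follow its feedforward pass, with high probability for a given input. It needs a dynamic range $\exp(\frac14L^2\log\lambda+O(L^2))$, and no choice of layer gains or of equilibrium reduces the leading term.

## 6 Methods

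We use the Hoeffding and Chernoff bounds, Mehler's formula, and the following standard results.

- **(T1)** $|\mathrm u(a)-\mathrm u(b)|\le2|a-b|/(|a|+|b|)$ [11, 1]. This remains true for $a=0\ne b$ with any unit number in place of $\mathrm u(0)$.
- **(T2)** A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $K\sqrt{2t}$ with probability at most $e^{-t}$. An $a\times b$ matrix of independent standard normals has norm above $\sqrt a+\sqrt b+\sqrt{2t}$ with probability at most $e^{-t}$ [12].
- **(T3)** Let $F_d$ be the empirical distribution function of $d$ independent samples from a continuous $F$. Then $\Pr(\sup|F_d-F|>t)\le2e^{-2dt^2}$ [13], and $\Pr(\sup F_d/F\ge y)\le1/y$ [14].

## Supplementary Proof A: Typical Weights and the Count of Equilibria

### A.1 Setting and Notation

The absolute constants $C,c>0$ may change from line to line. For a set $S$ of indices, $|S|$ is its size **divided by $d$**. Put $\|v\|_1=\operatorname{av}|v|$ and $b_k=W_{k+1}^\top f_{k+1}$.

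Let $Q_k$ be the orthogonal projection onto the span of $f_k$ and $\bar f_k$. It is a real matrix. If $|\operatorname{av}f_k^2|\le\frac12$, the Gram matrix of these two vectors gives

$$Q_kv=af_k+a'\bar f_k,\qquad |a|+|a'|\le2\|v\|. \tag{A.1}$$

For fixed $v\in\mathbb T^d$ and a Gaussian matrix $W$, the entries of $Wv$ are independent copies of a centered Gaussian $G$ with $\mathbb E|G|^2=1$ and $\mathbb EG^2=m:=\operatorname{av}v^2$. If $|m|\le\frac12$, the density of $G$ is at least $c$ on the unit disc, and

$$\Pr(|G|\le s)\le2s^2,\qquad \mathbb E\,\mathrm u(G)^2=\nu,\qquad \mathbb E\,\mathrm u(G)^4=\nu^2,\qquad |\nu|\le0.54\,|m|. \tag{A.2}$$

To obtain the moments, write $G$ as a positive multiple of $Z+\nu\bar Z$, where $Z$ is circular and $m=2\nu/(1+|\nu|^2)$. Then $\mathrm u(G)^2=(t+\nu)/(1+\bar\nu t)$ with $t$ uniform on the circle, and the mean value property applies.

We use two Gaussian decompositions, on an enlarged probability space.

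First, the drives $g_1,\dots,g_L$ depend on $W_{k+1}$ only through $W_{k+1}Q_k$. Hence $W_{k+1}Q_k^\perp=\hat W_kQ_k^\perp$ for a Gaussian matrix $\hat W_k$ independent of these drives, and

$$b_k=\hat W_k^\top f_{k+1}+Q_k(W_{k+1}-\hat W_k)^\top f_{k+1}. \tag{A.3}$$

Second, let $\mathcal F_\ell$ be generated by $g_{\ell+1}$, $b_\ell$ and all $W_k$ with $k\ne\ell+1$. It determines every $g_k$, $f_k$ and $b_k$. Of $W_{\ell+1}$ it reveals exactly $W_{\ell+1}Q_\ell$ and then $Q_{\ell+1}W_{\ell+1}$. The remaining block agrees with that of a Gaussian matrix $\tilde W_\ell$ independent of $\mathcal F_\ell$, so

$$W_{\ell+1}=W_{\ell+1}Q_\ell+Q_{\ell+1}(W_{\ell+1}-\tilde W_\ell)Q_\ell^\perp+\tilde W_\ell Q_\ell^\perp. \tag{A.4}$$

### A.2 Typical Weights

Divide the circle into eight equal arcs. A *cell of scale $s$* in layer $k$ is a set $\{j:s\le|g_{k,j}|<2s,\ f_{k,j}\in I\}$, where $I$ is one of the arcs. Define

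$$Y_k=\max\Big(1,\ \sup_{s>0}\frac{|\{|g_k|\le s\}|}{s^2}\Big),\qquad \psi(s)=\sqrt{s\log(e/s)} .$$

**Lemma A.1 (Typical event).** *With probability $1-O(1/L)$, the following event $\mathcal E$ holds for all $k$.*

- **(E1)** *The matrices $W_k,\hat W_k,\tilde W_k$ have norm at most $3$. For $k\ge1$, $|\operatorname{av}f_k^2|$ and $|\operatorname{av}f_k^4|$ are at most $\frac13$.*
- **(E2)** *$|\{|g_k|\le s\}|\le3s^2$ for $s\ge d^{-1/5}$. Every cell of dyadic scale $s\in[d^{-1/10},\frac12]$ has fraction at least $cs^2$. In particular $\|g_k\|_1\ge c$.*
- **(E3)** *$\|\operatorname{Im}(\bar f_kb_k)\|_1\ge c$ for $1\le k<L$.*
- **(E4)** *Every $S\times T$ submatrix of $W_k$ has norm at most $C(\psi(|S|)+\psi(|T|))$.*
- **(E5)** *$Y_k\le L^2$ and $\prod_kY_k\le16^L$.*

*Proof.* Reveal the layers in order. (E1) follows from (T2), (A.2) and Hoeffding's bound. (E2) follows from (T3) and Chernoff's bound.

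For (E3), condition on the drives and use (A.3). The entries of $\operatorname{Im}(\bar f_k\hat W_k^\top f_{k+1})$ are independent Gaussians of variance at least $\frac13$. After any fixed shift, their mean modulus is at least $2c$ except with probability $e^{-cd}$. By (A.1) and (E1), the actual shift is described by two bounded complex coefficients. A net of constant size covers these.

For (E4), apply (T2) to submatrices with $a$ rows and $b$ columns, taking $t=5a\log(ed/a)+5b\log(ed/b)\ge10\log d$. There are at most $e^{t/5}$ such submatrices, so a union bound applies.

Finally, when $|\operatorname{av}f_{k-1}^2|\le\frac12$, (T3) gives $\Pr(Y_k\ge y)\le2/y$ conditionally on earlier layers. Thus $Y_k>L^2$ has conditional probability at most $2/L^2$, and $\sqrt{Y_k}$ has conditional mean at most $3$. Markov's inequality for $\prod_k\sqrt{Y_k}$ completes (E5). ∎

**Lemma A.2 (Fresh noise).** *Let $v$ be determined by $\mathcal F_\ell$ and put $\xi=\tilde W_\ell Q_\ell^\perp v$. Given $\mathcal F_\ell$, the $\xi_j$ are i.i.d. centered Gaussians with $\mathbb E|\xi_j|^2=\|Q_\ell^\perp v\|^2$. On $\mathcal E$,*

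$$W_{\ell+1}v=\xi+a_1g_{\ell+1}+a_2\bar g_{\ell+1}+a_3f_{\ell+1}+a_4\bar f_{\ell+1},\qquad |a_i|\le C\|v\|.$$

*Proof.* Combine (A.4), (A.1) and (E1). ∎

**Lemma A.3 (Deviations are transverse).** *On $\mathcal E$, let $k\ge1$ and $z\in\mathbb T^d$, and suppose $p:=\min_{|\omega|=1}\|z-\omega f_k\|\le\frac14$. Then $\|Q_k^\perp z\|\ge cp$.*

*Proof.* Write $Q_kz=af_k+a'\bar f_k$ and $\eta=\|Q_k^\perp z\|$. By (A.1), $|a|\ge1-2p\ge\frac12$, and $Q_kz$ has bounded entries. Hence $\||Q_kz|^2-1\|\le C\eta$.

The vector $|Q_kz|^2$ is a constant plus $2\operatorname{Re}(a\bar a'f_k^2)$. By (E1), its empirical variance is at least $4|aa'|^2(\frac13-\frac19)$. So $|a'|\le C\eta$ and $\|z-af_k\|\le C\eta$. This forces $||a|-1|\le C\eta$, and therefore $p\le C\eta$. ∎

### A.3 Counting Partial Solutions

Fix the following data:

- a layer $\ell$ and ratios $r_1,\dots,r_{\ell-1}\ge0$;
- a vector $b$ and a tolerance $\zeta\in(0,1]$;
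- floors $0<\sigma_1\le\dots\le\sigma_\ell\le\frac1{24}$ and vectors $w_k\in[\sigma_k,1]^d$;
- budgets $n_k\in[0,1]$.

Put $\zeta_k=\zeta\sigma_k^{4(\ell-k)}$ and

$$\Lambda_k=\big\|\operatorname{diag}(w_{k+1})^{-1}W_{k+1}\operatorname{diag}(w_k)^{-1}\big\| .$$

A *partial solution* consists of $z_k\in\mathbb T^d$ and $D_k=|D_k|z_k$ for $1\le k\le\ell$, with $z_0=x$, such that

$$\|D_k-W_kz_{k-1}-r_kW_{k+1}^\top z_{k+1}\|\le\zeta_k\quad(k<\ell),\qquad \|D_\ell-W_\ell z_{\ell-1}-b\|\le\zeta .$$

We also require that each *weak set* $S_k=\{|D_k|<w_k/2\}$ has $|S_k|\le n_k$.

**Proposition A.4 (Weak oscillators determine the state).** *Suppose $\|W_k\|\le3$ for $k\le\ell$ and $r_k\Lambda_k\le\frac1{48}$ for $k<\ell$. Then the partial solutions fall into at most $e^{hd}$ classes, where*

$$h=\sum_{k\le\ell,\ n_k>0}n_k\log\frac{20}{n_k\zeta_k},$$

*and any two members of a class satisfy $\|w_\ell(z_\ell-z'_\ell)\|\le20\zeta$.*

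*Proof.* For layer $k$, divide the circle into $M=\lceil2\pi/\zeta_k\rceil$ equal arcs. Classify solutions by their weak sets and by the arc containing each weak oscillator. Layer $k$ allows at most

$$\sum_{i\le n_kd}\binom diM^i\le(eM/n_k)^{n_kd}$$

choices, or one choice if $n_k=0$. Since $eM\le20/\zeta_k$, this gives the count.

Take two members of a class and put $\Delta_k=z_k-z'_k$. On $S_k$ we have $|\Delta_k|\le\zeta_k$. Off $S_k$, (T1) gives $|\Delta_k|\le2|D_k-D'_k|/w_k$.

Define $v_k=\|w_k\Delta_k\|$ when $\ell-k$ is even and $v_k=\|\Delta_k\|$ when it is odd. In these two cases respectively,

$$v_k\le5\zeta_k+6v_{k-1}+6r_kv_{k+1},\qquad v_k\le\frac{5\zeta_k}{\sigma_k}+2\Lambda_{k-1}v_{k-1}+2r_k\Lambda_kv_{k+1},$$

where the terms in $v_0$ and $v_{\ell+1}$ are absent.

Write both inequalities as $v_k\le s_k+\alpha_{k-1}v_{k-1}+\beta_kv_{k+1}$. The parities alternate, so $\alpha_k\beta_k=12r_k\Lambda_k\le\frac14$. Also $\alpha_k\le6/\sigma_k^2$. Induction on $k$ gives

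$$v_k\le a_k+2\beta_kv_{k+1},\qquad a_k=2s_k+2\alpha_{k-1}a_{k-1},\quad a_0=0.$$

Consequently

$$v_\ell\le a_\ell\le10\zeta+10\zeta\sum_{i=1}^{\ell-1}12^i\sigma_{\ell-i}^{2i-1}\le20\zeta.\qquad∎$$

In each application below, the data and hypotheses of this proposition are determined by the variables on which we condition. We choose class representatives after fixing those variables. We never condition on $\mathcal E$, and only intersect it with the events obtained.

## Supplementary Proof B: The Lower Bound

Throughout this part, $z$ is an equilibrium with $p_1,\dots,p_N\le\epsilon_0$, and $p_0=0$.

### B.1 Feedback Forces a Deviation

**Lemma B.1 (Torque balance).** *On $\mathcal E$, if $\epsilon_0$ is small, then for $k<N$,*

$$r_k\le C(p_{k-1}+p_k),\qquad e_k\le C\sum_{i\le k}p_i .$$

*Proof.* Equation (1) gives, entrywise,

$$\operatorname{Im}(\bar z_kW_kz_{k-1})=-r_k\operatorname{Im}(\bar z_kW_{k+1}^\top z_{k+1}). \tag{B.1}$$

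Averaging shows that $T_k=\operatorname{Im}\langle z_k,W_kz_{k-1}\rangle$ satisfies $T_k=r_kT_{k+1}$ and $T_L=0$. So every $T_k$ vanishes.

Let $\omega_k$ attain $p_k$, with $\omega_0=1$. Then

$$\big\|\bar z_kW_kz_{k-1}-\bar\omega_k\omega_{k-1}|g_k|\big\|_1\le3(p_{k-1}+p_k).$$

Since $T_k=0$ and $\|g_k\|_1\ge c$, we obtain $\omega_k=\pm\omega_{k-1}+O(p_{k-1}+p_k)$ for $k\le N$.

The left side of (B.1) therefore has $\|\cdot\|_1$ norm at most $C(p_{k-1}+p_k)$. For $k<N$, the right side has norm at least

$$r_k\big(\|\operatorname{Im}(\bar f_kb_k)\|_1-C\epsilon_0\big)\ge cr_k .$$

This proves the first claim. In particular $r_k$ is small, so $\langle z_k,D_k\rangle\ge0$ excludes the minus sign. Summing $|\omega_i-\omega_{i-1}|$ proves the second claim. ∎

### B.2 Every Equilibrium Amplifies Its Deviation

Call a layer $\ell$ *leading* if $p_k\le4^{k-\ell}p_\ell$ for all $k\le\ell$. For a small absolute constant $c_0\le1$, put

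$$\Theta_\ell^2=c_0\min\big(\log(1/p_\ell),\ \tfrac25\log d\big).$$

**Proposition B.2 (Growth).** *If $c_0$ and $\epsilon_0$ are small, then with probability $1-O(1/L)$ the following holds for all gains, all $N$ and all such equilibria. If $\ell\le N-3$ is leading and $p_\ell\ge d^{-L}$, then*

$$p_{\ell+1}\ge\Theta_\ell\,p_\ell\qquad\text{or}\qquad p_{\ell+2}\ge\Theta_\ell^2\,p_\ell .$$

*Proof.* Fix $\ell$ and a dyadic $p$ with $p/2<p_\ell\le p$. There are $O(L^2\log d)$ such pairs. Put $p_*=\max(p,d^{-2/5})$, which we may take as small as needed, and $\zeta=p\,p_*^{0.9}$.

Suppose both conclusions fail. Lemma B.1 gives

$$e_k,r_k\le C4^{k-\ell}p\quad(k\le\ell),\qquad e_{\ell+1},e_{\ell+2},r_{\ell+1}\le Cp\log(1/p_*). \tag{B.2}$$

In particular, $r_\ell e_{\ell+1}+r_{\ell+1}e_{\ell+2}\le\zeta/6$.

*Step 1: a list of candidates.* For a large constant $A$, take

$$\sigma_k^2=A\max(4^{k-\ell}p,\ d^{-2/5}),\qquad w_k\equiv\sigma_k,\qquad n_k=4\sigma_k^2 .$$

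By (B.2), $r_k\Lambda_k\le3r_k/\sigma_k^2\le\frac1{48}$ and $\|D_k-g_k\|\le3(e_{k-1}+r_k)\le\sigma_k^2/2$. A weak index has $|g_k|\le\sigma_k$ or $|D_k-g_k|\ge\sigma_k/2$. So (E2) and Markov's inequality give $|S_k|\le n_k$.

For $k\le\ell+1$, round $r_k$ down to a multiple $\hat r_k$ of $\zeta_1/6$. Since $\log(1/\zeta_1)\le CL\log d$, there are at most $\exp(CL^2\log d)$ rounded schedules. The first $\ell$ layers of $z$ form a partial solution for the rounded schedule, with $b=\hat r_\ell b_\ell$.

In the sum defining $h$, the layers with $4^{k-\ell}p\ge d^{-2/5}$ contribute at most

$$C\sum_{i\ge0}4^{-i}(i+1)^2p_*\log(1/p_*).$$

The other layers contribute at most $CL^2d^{-2/5}\log d\le Cd^{-3/10}\log d$. Hence $h\le p_*^{2/3}$.

Given $\mathcal F_\ell$, choose a representative $z'$ of every class, for every rounded schedule. The representative of $z$ satisfies

$$\|z_\ell-z'_\ell\|\le20\zeta/\sigma_\ell\le Cp\,p_*^{0.4}.$$

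By Lemma A.3, the vector $v=z'_\ell-f_\ell$ has $\|Q_\ell^\perp v\|\ge cp$. Discard the representatives without this property.

Apply Lemma A.2 to $v$. Round its four coefficients, and the phase attaining $p_{\ell+1}$, to fixed grids of mesh $\zeta$. Calling the rounded phase $\omega$, we obtain

$$D_{\ell+1}=y+\xi+\chi,\qquad \|\chi\|\le Cp\,p_*^{0.4},\qquad \|z_{\ell+1}-\omega f_{\ell+1}\|\le p_{\ell+1}+\zeta .$$

Here $y$ is the sum of $g_{\ell+1}$, $\hat r_{\ell+1}b_{\ell+1}$ and the four rounded terms. The triple $(v,y,\omega)$ belongs to a list that is determined by $\mathcal F_\ell$ and has length at most $\exp(2dp_*^{2/3})$.

*Step 2: noise at every scale.* Fix a triple in the list. For $|t|=1$,

$$\operatorname{Var}\operatorname{Im}(\bar t\xi_j)=\tfrac12\mathbb E|\xi_j|^2-\tfrac12\operatorname{Re}(\bar t^2\,\mathbb E\xi_j^2).$$

This is at least $cp^2$ for $t$ in some arc of length $\pi/2$. That arc contains $\omega I$ for one of the eight arcs $I$.

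For each dyadic $s\in[p_*^{1/4},\frac12]$, take the cell in layer $\ell+1$ with scale $s$ and arc $I$. If $c_1$ is a small constant, its indices satisfy

$$|\operatorname{Im}(\bar\omega\bar f_{\ell+1,j}(y_j+\xi_j))|\ge c_1p \tag{B.3}$$

independently, each with probability at least $\frac34$, whatever $y$ is. By (E2) and Hoeffding's bound, at least half of the cell satisfies (B.3), except with probability $\exp(-cdp_*^{1/2})$.

We have $p_*^{2/3}\ll p_*^{1/2}$ and $dp_*^{1/2}\ge d^{4/5}$. A union bound therefore covers all triples, scales and pairs $(\ell,p)$.

*Step 3: summing the scales.* From the cell of scale $s$, remove the indices where $|\chi_j|>c_1p/2$ or $|D_{\ell+1,j}-g_{\ell+1,j}|>s$. By Markov's inequality and (B.2), their fraction is at most $Cp_*^{0.8}$, which is much smaller than $s^2$.

A fraction $cs^2$ of indices satisfying (B.3) remains. At each of them $0<|D_{\ell+1,j}|\le3s$, so

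$$|z_{\ell+1,j}-\omega f_{\ell+1,j}|\ge\frac{|\operatorname{Im}(\bar\omega\bar f_{\ell+1,j}D_{\ell+1,j})|}{|D_{\ell+1,j}|}\ge\frac{c_1p}{6s}.$$

The cells are disjoint, and there are at least $c\log(1/p_*)$ scales. Hence $(p_{\ell+1}+\zeta)^2\ge cp^2\log(1/p_*)$. This constant $c$ does not depend on $c_0$. For small $c_0$ the inequality contradicts $p_{\ell+1}<\Theta_\ell p_\ell$. ∎

### B.3 Proof of Theorem 1

Choose $\epsilon_0$ so small that every $\Theta_\ell$ with $\ell\le N$ is at least $4$. Fix $k<N$. We may assume $r_k\ge\lambda^{-L/2}$, since otherwise the claim is immediate.

Choose $\ell_0\le k$ maximizing $4^{-i}p_i$ over $i\le k$. This layer is leading, and Lemma B.1 gives

$$p_{\ell_0}\ge c\,4^{-L}r_k\ge d^{-L}. \tag{B.4}$$

If the first alternative of Proposition B.2 holds at a leading layer $\ell$, then $\ell+1$ is leading. If it fails, the second holds and $\ell+2$ is leading. We thus obtain a chain of leading layers from $\ell_0$ to some $\ell_*\in\{N-2,N-1\}$.

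Suppose $\theta$ is nondecreasing and $\Theta_{\ell_*-j}\ge\theta(j)$ at all members of the chain with $j\ge1$. Then, at those members,

$$\log(1/p_{\ell_*-j})\ge\sum_{i=1}^j\log\theta(i). \tag{B.5}$$

We apply this three times. Taking $\theta=4$ gives $\log(1/p_{\ell_*-j})\ge j$. We may therefore take $\theta(j)^2=\max(16,\,c\min(j,\log d))$. This gives $\log(1/p_{\ell_*-j})\ge cj\log(j+1)$ when $j\le\log d$. Together these bounds yield

$$\Theta_{\ell_*-j}^2\ge c\min\big(j\log(j+1),\ \log d\big)\ge c\lambda(j/L)^2 .$$

Insert the last bound into (B.5), and use $\ell_*-\ell_0\ge N-k-2$ and $\sum_{j\le L}\log(L/j)\le L$. The result is

$$\log(1/p_{\ell_0})\ge\tfrac12(N-k)\log\lambda-CL .$$

With (B.4), this proves the theorem. ∎

## Supplementary Proof C: The Upper Bound

### C.1 A Family of Envelopes

We work on $\mathcal E$. Let $A$ be a large constant, fixed below. Put

$$\pi_k=\prod_{i=1}^kA\sqrt{\lambda Y_i},\qquad s_0=2^{-L}L^{-4}/\pi_L .$$

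By (E5), $\log(1/s_0)\le L\log L$ for large $L$.

For $s\ge s_0$ and $0\le k\le L$, call $k$ *quiet* if $s\pi_k\le L^{-3}d^{-1/2}$, and *loud* otherwise. Define $\rho_k(s)=s\pi_k$ for quiet $k$, and $\rho_k(s)=L^4s\pi_k$ for loud $k$. A loud layer thus has $\rho_k\ge Ld^{-1/2}$. Moreover,

$$A\sqrt{\lambda Y_{k+1}}\,\rho_k\le\rho_{k+1}\le L^6\rho_k,\qquad \rho_k(2s)\le L^5\rho_k(s),\qquad r_k\le2^{-L}\rho_{k-1}. \tag{C.1}$$

The last inequality follows from the hypothesis of Theorem 2 with $C_2=32A$, because $\pi_L/\pi_{k-1}\le(4A)^L\lambda^{(L-k+1)/2}$.

**Proposition C.1 (Self-improvement).** *Fix an integer $i\ge0$ and let $s=2^is_0$. On $\mathcal E$, outside an event of probability $O(L^{-7})$, every equilibrium with $e_k\le L^5\rho_k(s)$ for all $k$ has $e_k\le\rho_k(s)$ for all $k$.*

*Proof.* Take

$$\sigma_k=\max(\rho_{k-1},\,L^{-1}d^{-1/2}),\qquad w_k=\min(1,\max(|g_k|,\sigma_k)).$$

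Then $\log(1/\sigma_k)\le\lambda$. For a constant $B\ge1$, let $n_k=BY_k\rho_{k-1}^2$ if $k-1$ is loud, and $n_k=0$ otherwise.

We prove $e_k\le\rho_k$ and $|S_k|\le n_k$ by induction, for as long as $\rho_k<2$. For later layers the desired bound is trivial. Assume both statements for $k\le\ell$, and assume $\rho_{\ell+1}<2$. Then $\rho:=\rho_\ell\le2/(A\sqrt\lambda)$ is small.

*Step 1: weighted norms.* For $k\le\ell+1$, the bound $|\{w_k\le t\}|\le Y_kt^2$ integrates to

$$\|1/w_k\|^2\le3Y_k\lambda,\qquad \|1/w_k^2\|^2\le3Y_k/\sigma_k^2. \tag{C.2}$$

Split each of these layers into at most $2\lambda$ dyadic level sets $\{t/2<w_k\le t\}$. The fraction of such a set has $\psi$-value at most $CLt\sqrt\lambda$. By (E4), the block with levels $t,t'$ contributes to $\Lambda_k$ at most

$$CL\sqrt\lambda\,\frac{t+t'}{tt'}\le\frac{CL\sqrt\lambda}{\sigma_k}.$$

Summing the blocks gives $\Lambda_k\le CL\lambda^{5/2}/\sigma_k\le L^4/\sigma_k$ for $k\le\ell$. In particular $r_k\Lambda_k\le\frac1{48}$, by (C.1).

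*Step 2: candidates.* Suppose $\ell\ge1$. Take $b=r_\ell b_\ell$ and $\zeta=L^{-5}\sigma_\ell\rho$. The assumed bound $e_{\ell+1}\le L^5\rho_{\ell+1}$ and (C.1) give $3r_\ell e_{\ell+1}\le\zeta$. So the first $\ell$ layers of $z$ form a partial solution.

If $n_k>0$ for some $k\le\ell$, then $\ell$ is loud and $\log(1/\zeta)\le3\lambda$. Using (C.1),

$$h\le C\lambda\sum_{k\le\ell}(\ell-k+1)n_k\le\frac{CB}{A^2}\sum_{k\le\ell}(\ell-k+1)\rho_k^2\le\rho^2,$$

provided $A$ is large in terms of $B$.

Given $\mathcal F_\ell$, choose a member $z'$ with $\|z'_\ell-f_\ell\|\le\rho$ from every class that has one. For $\ell=0$, use the single candidate $z'_0=x$ and take $h=\zeta=0$.

From now on we omit the subscript $\ell+1$ on $D,g,w,Y$. Lemma A.2, applied to $z'_\ell-f_\ell$, gives the entrywise bound

$$|D-g|\le|\xi|+|\chi|+C\rho(1+|g|), \tag{C.3}$$

where $\chi=W_{\ell+1}(z_\ell-z'_\ell)+r_{\ell+1}W_{\ell+2}^\top z_{\ell+2}$.

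The first term of $\chi$, divided by $w$, has norm at most $20\rho/L$, by Proposition A.4 and Step 1. The second term is absent if $\ell+1=L$. Otherwise (A.3), (C.2) and Markov's inequality give $\|b_{\ell+1}/w\|\le L^6$, except with probability $O(L^{-8})$. Since $e_{\ell+2}\le L^{17}\rho$ and $w\ge\rho$,

$$\|\chi/w\|\le20\rho/L+2^{-L}\rho\,(L^6+3L^{17})\le\rho. \tag{C.4}$$

*Step 3: the fresh noise.* Let

$$F_1=\|\xi/w\|,\qquad F_2=\big\|(|\xi|/w-\tfrac1{16})_+\big\| .$$

By (C.2) and the inequality $(t-\frac1{16})_+\le4t^2$, their conditional second moments satisfy $\mathbb EF_1^2\le CY\lambda\rho^2$ and $\mathbb EF_2^2\le CY\rho^2$.

The definition of $Y$ implies $\min_j|g_j|\ge(Yd)^{-1/2}\ge L^{-1}d^{-1/2}$. Hence both functions are $K$-Lipschitz in the underlying standard Gaussians, with

$$K^2=\frac{\rho^2}{d\min_jw_j^2}\le\min(1/d,\ Y\rho^2).$$

Apply (T2) with $t=hd+8\log L$, and note that $K^2hd\le\rho^2$. Except with probability $2L^{-8}$, every candidate satisfies

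$$F_1^2\le CY\lambda\rho^2,\qquad F_2^2\le C(Y\rho^2+K^2\log L). \tag{C.5}$$

*Step 4: closing the induction.* The indices with $|g_j|<\rho$ have fraction at most $Y\rho^2$. At all other indices $w_j=\min(1,|g_j|)$. So (T1) and (C.2)–(C.5) give

$$e_{\ell+1}^2\le4Y\rho^2+C\big(F_1^2+\|\chi/w\|^2+\rho^2\|1/w\|^2\big)\le CY\lambda\rho^2\le\rho_{\ell+1}^2 .$$

By (C.3), an index is not weak if $|g_j|$ exceeds a large constant times $\rho$ and $|\xi_j|,|\chi_j|\le w_j/8$. Therefore

$$|S_{\ell+1}|\le CY\rho^2+256F_2^2+64\rho^2\le C(Y\rho^2+K^2\log L).$$

If $\ell$ is loud, then $K^2\log L\le\rho^2$, and this is at most $BY\rho^2$ for a large absolute $B$. If $\ell$ is quiet, it is at most $CY\rho^2\log L\le CL^{-4}(\log L)/d<1/d$, so $S_{\ell+1}$ is empty.

The constants in Steps 3 and 4 do not depend on $A$ or $B$. We may thus fix $B$ first and $A$ second. ∎

### C.2 Proof of Theorem 2

Apply Proposition C.1 for all $0\le i\le L^2$. At $i=L^2$ the bound $e_k\le\rho_k(s)$ is trivial, because $s\ge2$. By (C.1), the bound at $2s$ implies the hypothesis of the proposition at $s$. Descending to $i=0$ gives $e_k\le\rho_k(s_0)\le2^{-L}$. ∎

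## Supplementary Proof D: Output Decorrelation

Here $o(1)$ denotes a quantity that tends to zero as $L\to\infty$, uniformly in everything else.

Let $\Gamma_k$ be the empirical second-moment matrix of $(f_{k,j},z_{k,j})\in\mathbb R^4$. For a centered Gaussian pair $(G,G')$ with covariance $\Gamma$, let $\Psi(\Gamma)$ be the second-moment matrix of $(\mathrm u(G),\mathrm u(G'))$. The map $\Psi$ is continuous on the compact set of covariances with $\mathbb E|G|^2=\mathbb E|G'|^2=1$, since $G$ and $G'$ are almost surely nonzero there.

### D.1 All Equilibria Follow the Mean-Field Map

**Proposition D.1.** *If the gains are fixed and all $r_k\le C_3^{-L}$, then with probability $1-O(1/L)$ every equilibrium satisfies $\Gamma_{\ell+1}=\Psi(\Gamma_\ell)+o(1)$ and $|\operatorname{av}z_{\ell+1}^2|\le\frac12$ for all $\ell<L$.*

*Proof.* Let $\tau=A^{-2L}$ for a large constant $A$, and take $C_3\ge A^6$, so that $r_k\le\tau^3$. Use Proposition A.4 with

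$$w_k\equiv\sigma_k=\tau,\qquad b=0,\qquad \zeta=3\tau^3,\qquad n_k=A^k\tau .$$

Here $r_k\Lambda_k\le3\tau$, and $h\le C'n_\ell\log(1/\tau)$ with $C'$ independent of $A$.

Assume inductively that $|S_k|\le n_k$ and $|\operatorname{av}z_k^2|\le\frac12$ for $k\le\ell$. Condition only on $W_1,\dots,W_\ell$. From each class that has one, choose a member $z'$ with $|\operatorname{av}(z'_\ell)^2|\le\frac12$. For $\ell=0$ use $x$. Put $G'=W_{\ell+1}z'_\ell$. For the representative of $z$,

$$\|z_\ell-z'_\ell\|+\|D_{\ell+1}-G'\|\le C\tau^2 .$$

Let $M$ be the least integer above $n_{\ell+1}d/2$. For one candidate, the probability that at least $M$ entries have $|G'_j|\le\tau$ is at most

$$\binom dM(2\tau^2)^M\le(4e\tau^2/n_{\ell+1})^M\le\tau^M .$$

If $A\ge4C'$, there are at most $\tau^{-M/2}$ candidates. So this happens for none of them, except with probability $\sqrt\tau$. Markov's inequality and (T1) then give

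$$|S_{\ell+1}|\le\tfrac12n_{\ell+1}+C\tau^2\le n_{\ell+1},\qquad \|z_{\ell+1}-\mathrm u(G')\|^2\le2n_{\ell+1}+C\tau^2=o(1).$$

By Hoeffding's bound, the empirical second moments of $(f_{\ell+1},\mathrm u(G'))$ lie within $1/L$ of their means for all candidates, except with probability $C\exp(hd-cd/L^2)$. This is negligible, because $h$ is exponentially small in $L$. Uniform continuity of $\Psi$ now gives the recursion, and (A.2) gives $|\operatorname{av}z_{\ell+1}^2|\le\frac12$. ∎

### D.2 Proof of Theorem 4

Put $N=L-\lfloor\sqrt L\rfloor$, so that $\lambda^{(L-N)/2}\le2^L$. Take $C_3>2\max(C_1,1)$. The two hypotheses then force the exceptional index to satisfy $k<N$ and $r_k>C_1^L\lambda^{-(N-k)/2}$. By Theorem 1, every equilibrium has a first layer $k_1\le N$ with $p_{k_1}>\epsilon_0$.

The quantity $p_k^2=2-2|\langle f_k,z_k\rangle|$ is a continuous function of $\Gamma_k$. The map $\Psi$ preserves its zero set, which contains $\Gamma_0$. By compactness, Proposition D.1 has two consequences:

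- $k_1\to\infty$, uniformly over equilibria;
- $p_{k_1}\le\frac14$, if $\epsilon_0$ was chosen small enough.

Put $q_k=\|Q_kz_k\|$. Lemma A.3 gives $q_{k_1}^2\le1-c\epsilon_0^2$. By (A.2), both $\operatorname{av}f_k^2$ and $\operatorname{av}z_k^2$ are $o(1)$ for $k\ge k_1$.

Consider a covariance for which these two averages vanish exactly. The map $\mathrm u$ commutes with orthogonal maps of the plane. We may therefore take $\sqrt2G=X$ and $\sqrt2G'=X'$ to be standard Gaussians in $\mathbb R^2$ with cross-covariance $\operatorname{diag}(s_1,s_2)$, where $s_1,s_2\in[0,1]$. Then $q^2=(s_1^2+s_2^2)/2$.

The function $\sqrt2X_1/|X|$ has unit $L^2$ norm, and is odd in $X_1$ and even in $X_2$. By Mehler's formula, the new cross-covariance is diagonal, with

$$s_1'=\sum_{i,j\ge0}\beta_{ij}\,s_1^{2i+1}s_2^{2j},\qquad \beta_{ij}\ge0,\qquad \sum_{i,j}\beta_{ij}=1,$$

and symmetrically for $s_2'$. The $\beta_{ij}$ are squared Hermite coefficients. Both $\beta_{10}$ and $\beta_{01}$ are positive, because

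$$\mathbb E\Big[\frac{X_1}{|X|}(X_1^3-3X_1)\Big]=-\tfrac38\mathbb E|X|,\qquad \mathbb E\Big[\frac{X_1}{|X|}X_1(X_2^2-1)\Big]=-\tfrac18\mathbb E|X| .$$

Hence $s_i'\le s_i(1-c(1-q^2))$. By continuity and Proposition D.1,

$$q_{k+1}\le q_k\big(1-c(1-q_k^2)\big)+o(1)\qquad(k\ge k_1).$$

This recursion starts a fixed distance below $1$ and runs for at least $\lfloor\sqrt L\rfloor$ steps. Therefore $|\langle f_L,z_L\rangle|\le q_L=o(1)$. ∎
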